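# FINDING NEEDLES WITHOUT READING THE HAYSTACK: LINEAR CLASSIFICATION OF SPARSE SIGNALS FROM FEW ENTRIES OF A FIXED SKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of a compressed signal must be read in order to classify it. We construct an explicit matrix $A$ with at most $\Lambda k$ rows, where $\Lambda=2^{O((\log\log n)^2)}$, that has the following property. For every unit vector $w$, every accuracy $\varepsilon\in(0,1]$ and every $k$-sparse $x$ in the unit ball of $\mathbb R^n$, a randomized algorithm estimates $\langle w,x\rangle$ to within $\varepsilon$, with probability at least $2/3$, from $O(\Lambda/\varepsilon^2)$ entries of $Ax$. The matrix depends on neither $w$ nor $\varepsilon$, and the estimate is stable under noise and approximate sparsity. Up to powers of $\Lambda$, the number of rows is optimal, and so is the number of reads for $\varepsilon\ge k^{-1/2}$. For a non-explicit matrix with $k(\log n)^{O(1)}$ rows, and noiseless, exactly sparse data, we also show that a support vector machine can be trained on $M$ examples and applied to a new one by reading $(M\log n)^{O(1)}$ measurements in total.

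**Index Terms:** Compressed Learning, Support Vector Machines, Explicit Sensing Matrices, Sublinear Algorithms.

## 1. INTRODUCTION

A compressive sensor records a short vector $y=Ax$ in place of a long sparse signal $x$. Often most recorded signals are of no interest, and the task is to pick out the few that carry a given signature. Calderbank and Jafarpour [1] proposed to classify in the measurement domain, so that irrelevant signals need never be reconstructed. They sought to do this with a deterministic matrix, and with the accuracy of the best linear classifier in the data domain.

Existing guarantees apply a linear classifier to $y$. For Delsarte–Goethals frames the guarantee is average-case [1]. For restricted isometries it holds for every distribution of $k$-sparse data [2, 3], but the best explicit restricted isometries with $m$ rows that we know of reach only $k=m^{2/3-o(1)}$ [4]. Linearity also has a price of its own. Reading all features of a sparse vector linearly takes about $k^2$ measurements [5], and we show below that linear classification at margin $\gamma$ takes order $\min(n,k/\gamma^2)$.

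One can avoid this price by reconstructing $x$ first [6], as in the deterministic inner product estimates of [7]. Fast decoders are available [8, 9, 10, 11], but reconstruction has to read at least $k$ numbers. A random matrix drawn independently of the signal allows estimates from far fewer numbers [12, 13], although no single draw is then guaranteed to serve every signal. Decoding single symbols from a few reads has been studied for nonlinear encodings of sets [14] and for random sources [15].

In this paper we show that the randomness can be moved from the sensor to the algorithm that reads the measurements. One explicit matrix with $\Lambda k$ rows lets every unit linear classifier be evaluated on every $k$-sparse signal in the unit ball, at margin $\gamma$, from $O(\Lambda/\gamma^2)$ measurements (Theorem 4.1). After the classifier has been preprocessed, the running time obeys the same bound, which does not involve $k$. The overhead $\Lambda$ is $2^{O((\log\log n)^2)}$, and it drops to $(\log n)^{O(1)}$ if the matrix need not be explicit. To our knowledge, no such guarantee was known even without explicitness.

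This yields a learning bound for arbitrary distributions of sparse data, with no error term that depends on the number of rows (Theorem 4.2). There the training examples are reconstructed and the test examples are not. For a non-explicit matrix and noiseless, exactly sparse data, we remove reconstruction from training as well (Section 5).

The construction places small sketches on the neighborhoods of an expanding graph, following [9, 17], and uses the polynomial designs of [18, 19]. Splitting a vector into a combination of rows and a flat remainder is the dual form of Kashin's width estimate [20]. We also borrow multilevel Monte Carlo [21], sampling by squared magnitude [22], and local simulation of a global procedure [23]. Two steps are new. The first estimates an inner product with a flat vector from a hierarchy of decoders, each of which may fail without warning. The second reduces an arbitrary classifier to a flat one by a locally computable rule, with no appeal to restricted isometry.

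## 2. BACKGROUND AND NOTATION

Logarithms are to base two. After padding with zeros, $n\ge4$ is a power of two. We write $x_S$ for the restriction of $x$ to $S$, $\mathbf 1_i$ for the $i$th standard basis vector, and $\operatorname{tail}_s(x)$ for the $\ell_1$ distance from $x$ to the $s$-sparse vectors. The data domain is
$$\mathcal X_k=\{x\in\mathbb R^n:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.$$
It contains all $k$-sparse vectors in the unit ball. The median of a list always means its lower median.

A *reader* is a randomized algorithm that adaptively inspects entries of $y=Ax+e$. Its *cost* counts the entries read and the operations performed, with unit-cost real arithmetic. The signal and the noise may depend on $A$ and on the classifier, but they are fixed before the reader tosses its coins.

**Lemma 2.1.** *There are integers $D\le L$, with $L\ge\log n+1$, and for every power of two $B\le n$ a map $\Gamma_B:[n]\times[D]\to[B]$, with the following property. If $T\subseteq[B]$ and $|T|\le B/8$, then fewer than $LB$ coordinates $i$ have $\Gamma_B(i,d)\in T$ for more than $D/4$ values of $d$. One can take $L=2^{O((\log\log n)^2)}$ with maps computable in time $(\log n)^{O(1)}$, or $L=O(\log n)$ with non-explicit maps stored as tables.*

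*Proof.* By [16], for $h\le N$ there is a polynomial-time extractor with $O(\log^2N)$ seed bits that turns any $N$-bit source of min-entropy $h$ into $h-O(1)$ bits within statistical distance $1/8$ of uniform. Take $N=\log n$ and $h=\log B+O(1)$, and pad the seeds to a common length. A uniform element of a set of at least $2^h$ offending coordinates would be sent into $T$ with probability above $1/4$, a contradiction. If $h>N$, the assertion is vacuous for large enough $L$.

For a random map with $D=\lceil128\ln n\rceil$, each coordinate offends with probability at most $e^{-D/32}\le n^{-4}$. Hence some $T$ has $B$ offenders with probability at most $2^Bn^Bn^{-4B}$. These bounds sum to less than one over all $B$. □

We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$.

**Buckets.** For $b\in[B]$, the *bucket* $b$ of *level* $B$ is the set of all $i$ with $\Gamma_B(i,d)=b$ for some $d$. Each coordinate lies in at most $D$ buckets of a level. So if nonnegative weights on the coordinates have total $\mu$, at most $B/32$ buckets have weight above $32D\mu/B$. Each row of our matrices will belong to one bucket, and for weights on rows the same holds without the factor $D$.

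Suppose at most $B/8$ buckets are declared bad. Call $i$ *exceptional* if $\Gamma_B(i,d)$ is bad for more than $D/4$ values of $d$. Then
$$\text{fewer than }LB\text{ coordinates are exceptional, and none if }B=1.\tag{1}$$

**Cells.** Let $P_i$ be the polynomial over $\mathbb F_2$ whose coefficients are the binary digits of $i-1$. For a power of two $Q\ge2$, a bucket $b$ has $Q^2$ *cells*
$$\{j\in b:\ P_j(a)=a'\},\qquad a,a'\in\mathbb F_Q .$$
Each $i\in b$ lies in $Q$ cells, one for each $a$. Two distinct coordinates share at most $L$ cells of $b$. These can be found at cost $\lesssim1$ by computing the roots of $P_i-P_j$.

## 3. SUPPORT VECTOR MACHINES

Let $\mathcal D$ be a distribution of examples $(x,l)$ with labels $l=\pm1$. The hinge loss of a score $F$ is $\mathbb E(1-lF)_+$, and $H_{\mathcal D}(w)$ denotes this loss for $F=\langle w,x\rangle$. A support vector machine (SVM) seeks to minimize $H_{\mathcal D}$ over a ball $\|w\|_2\le W$. A unit vector $w$ has *margin* $\gamma$ if $l\langle w,x\rangle\ge\gamma$ always.

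We record two limitations that apply to every matrix. The first is in the spirit of [5].

**Proposition 3.1.** *Let $A$ be $m\times n$ with $2\le k\le m\le n/2$. There is a distribution of $k$-sparse examples in the unit ball, separable with margin $\frac15\sqrt{k/m}$, on which every affine function of $Ax$ has hinge loss at least $1$.*

*Proof.* Keep $2m$ columns and let $\Pi$ be the orthogonal projection onto the kernel. Its trace is at least $m$, so for some $i$ the vector $v=\Pi\mathbf 1_i$ has $v_i\ge1/2$ and $\|v\|_2\le1$. Split $v-v_i\mathbf 1_i$ into $T\le5m/k$ disjointly supported $(k-1)$-sparse vectors $v^t$, and put $Z=\sum_t\|v^t\|_2\le\sqrt T$. With probability $\|v^t\|_2/Z$, let
$$u=\frac{v_i\mathbf 1_i+Zv^t/\|v^t\|_2}{\sqrt{T+1}}.$$
If $Z=0$, let $u=v/\sqrt{T+1}$. Then $u$ is $k$-sparse, $\|u\|_2\le1$, $u_i\ge\frac15\sqrt{k/m}$, and $\mathbb E\,Au=0$. Take $x=lu$ for an independent uniform sign $l$. Every affine score has $\mathbb E\,lF=0$, and Jensen's inequality finishes the proof. □

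**Proposition 3.2.** *Let $A$ be $m\times n$, let $k\le n$, and let $k^{-1/2}\le\gamma\le1/4$. Suppose that for each unit $w$ some reader of at most $q$ entries of $Ax$ finds the sign of $\langle w,x\rangle$ with probability at least $2/3$, whenever $x$ is $k$-sparse, $\|x\|_2\le1$ and $|\langle w,x\rangle|\ge\gamma$. Then $q=\Omega(\gamma^{-2}/\log 2m)$.*

*Proof.* Keep $k$ columns. By concentration on the sphere and a union bound over $m^q$ tuples of rows, there is a unit $w\in\mathbb R^k$ whose projection onto the span of any $q$ rows has squared norm $O(q\log(2m)/k)$.

Let $x=2\gamma lw+\zeta$, where $\zeta\sim N(0,I/(100k))$. With probability at least $0.95$ we have $\|\zeta\|_2\le1/2$ and $|\langle w,\zeta\rangle|\le\gamma$. So the reader finds $l$ with probability above $0.6$.

Fix its coins and orthonormalize the rows as they are read. Given the past, a new direction $u$ reveals a variable with law $N(2\gamma l\langle u,w\rangle,1/(100k))$. By the chain rule, the Kullback–Leibler divergence between the transcripts for $l=1$ and $l=-1$ is
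$$800\gamma^2k\;\mathbb E\sum_u\langle u,w\rangle^2=O(\gamma^2q\log2m).$$
Pinsker's inequality gives the claim. □

## 4. EXPLICIT MATRICES WITH LOCALLY READABLE INNER PRODUCTS

### 4.1. Decoding a Single Bucket

We start with a reconstruction lemma of a familiar kind [8, 9, 11], proved here in the form we need.

**Lemma 4.1.** *For each integer $s\ge1$ there is a $0/1$ matrix $\Psi_s$ with $\lesssim s$ rows and $\lesssim1$ ones per column, together with a deterministic decoder of cost $\lesssim s$. Given $\Psi_sv+e$, for any $v$ and $e$, the decoder returns an $O(s)$-sparse $\hat v$ with*
$$\|\hat v-v\|_1\le3\left(\operatorname{tail}_s(v)+\|e\|_1\right).$$

*Proof.* We may assume that $s\le n$ is a power of two. Put $t=\operatorname{tail}_s(v)$ and $\nu=t+\|e\|_1$. We describe one round, which finds a $3s$-sparse $u$ with
$$\operatorname{tail}_{\lfloor s/2\rfloor}(v-u)\le t+\nu/L.\tag{2}$$
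The matrix $\Psi_s$ stacks the rounds for $s,s/2,\dots,1$, and after each round we subtract $\Psi_su$ from the measurements. There are at most $L$ rounds, and each multiplies $\nu$ by at most $1+1/L$. So (2) implies the lemma.

Let $B$ be the largest power of two not exceeding $\max(1,s/(2L))$, so that $s/B\le4L$. Let $Q$ be the least power of two above $2^{12}L^4$. For each cell of level $B$ and each binary digit position, take two rows. They sum the coordinates of the cell whose digit is $0$ and $1$ respectively.

Let $S$ index the $s$ largest entries of $v$ in modulus. Call a bucket good if
$$|S\cap b|\le32Ds/B,\qquad\|v_{b\setminus S}\|_1\le32Dt/B,$$
and its rows carry noise of $\ell_1$ norm at most $32\|e\|_1/B$. By (1), the exceptional set $E$ has size at most $\lfloor s/2\rfloor$.

Put $\tau=\nu/(5sL)$. Call a cell through $i$ *clean* if it contains no other element of $S$, and its other entries and the noise on its rows have total $\ell_1$ mass at most $\tau$. In a good bucket, a random cell through $i$ meets $S\setminus\{i\}$ with probability at most $128L^3/Q$. Its mass outside $S\cup\{i\}$, noise included, has mean at most
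$$\frac{32L^2\nu}{BQ}\le\frac{640L^4}{Q}\,\tau.$$
So it is clean with probability at least $3/4$. For $i\notin E$, more than half of the pairs $(d,a)$ therefore give clean cells.

Let $\tilde v_i$ be the median of the measured cell sums over these $DQ$ pairs. Then $|\tilde v_i-v_i|\le\tau$ for $i\notin E$. Let every cell name a candidate by choosing, for each digit position, the row of larger modulus. Every $i\notin E$ with $|v_i|>2\tau$ is named by a clean cell. Keep the $3s$ candidates with largest $|\tilde v_i|$, or all of them if there are fewer. Let $u$ equal $\tilde v$ on these and vanish elsewhere.

Outside $E$, the kept coordinates contribute at most $3s\tau$ to $\|v-u\|_1$. An element of $S\setminus E$ that is not a candidate contributes at most $2\tau$. If a candidate $i\in S\setminus E$ is dropped, then at least $s$ kept coordinates $j$ lie outside $S\cup E$, and all of them satisfy $|v_i|\le|v_j|+2\tau$. Match the dropped elements with distinct such $j$, whose mass is part of $t$ and has been removed. This gives $\|(v-u)_{E^c}\|_1\le t+5s\tau$, which proves (2). □

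### 4.2. Flat Classifiers

Until Theorem 4.1, $k\le n$ is a power of two, $x\in\mathcal X_k$, and
$$\eta=\operatorname{tail}_k(x)/\sqrt k+\|e\|_2 .$$
Our matrix has two blocks. The *first block* records $\Psi_{32Dk/B}\,x_b$ for every level $B\le k$ and every bucket $b$ of that level. It has $\lesssim k$ rows, and its columns have norm $\lesssim1$.

A fine level is cheap to decode but may be wrong on many coordinates. A coarse level is expensive but is wrong on few. Against a flat vector, these two effects balance.

**Lemma 4.2.** *Let $g\in\mathbb R^n$ be a function of a random variable $\omega$. Suppose that a subroutine, on any input $j$, returns at expected cost $\lesssim1$ a number $\xi_j$ with $\mathbb E\xi_j^2\lesssim1/k$. Suppose also that, given $\omega$, its calls are independent and $\mathbb E[\xi_j\mid\omega]=g_j$. Then for each $\varepsilon\in(0,1]$ a reader of expected cost $\lesssim\varepsilon^{-2}$ returns $G$ with*
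$$\mathbb E|G-\langle g,x\rangle|\lesssim\varepsilon+\eta.$$
*Outside the subroutine it reads $\lesssim\varepsilon^{-2}$ entries of the first block, chosen without reference to $g$.*

*Proof.* To process a bucket $b$ of level $B$, apply Lemma 4.1 and restrict the result to $b$. Then replace it by an $\ell_1$-nearest vector $v^b$ with $\|v^b\|_2^2\le32D/B$, which amounts to clipping its entries at a common height. The cost is $\lesssim k/B$. Define
$$x^B_i=\operatorname*{median}_{d\in[D]}\ v_i^{\Gamma_B(i,d)},\qquad\pi_B(i)=\frac1{32D}\sum_{b\in[B]}(v^b_i)^2.$$
Then $\sum_i\pi_B(i)\le1$ and
$$(x_i^B)^2\le32D\,\pi_B(i).\tag{3}$$
To sample from $\pi_B$, choose $b$ uniformly and return $i$ with probability $B(v_i^b)^2/(32D)$; otherwise return nothing. Sampling costs $\lesssim k/B$, and so does computing $x_i^B$ and $\pi_B(i)$ for a given $i$.

*Accuracy of one level.* Let $S$ index the $k$ largest entries of $x$ in modulus. Call $b$ good if $|S\cap b|\le32Dk/B$ and $\|x_b\|_2^2\le32D/B$, and let $E_B$ be the exceptional set. In a good bucket clipping at most doubles the error, so
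$$\|v^b-x_b\|_1\le6\left(\|x_{b\setminus S}\|_1+\|e_b\|_1\right),$$
where $e_b$ is the noise on the rows of $b$.

At least $D/2$ of the values defining $x_i^B$ are as far from $x_i$ as their median is. If $i\notin E_B$, one of them comes from a good bucket. Summing over good buckets and applying Cauchy–Schwarz to the noise gives
$$\|(x^B-x)_{E_B^c}\|_1\lesssim\sqrt k\,\eta.\tag{4}$$
Set $x^{2k}=0$, $\pi_{2k}=0$ and $E_{2k}=S$. Then (3) and (4) also hold for $B=2k$.

*The difference of two levels.* Let $\Delta=x^B-x^{2B}$ and $\pi=(\pi_B+\pi_{2B})/2$. By (3), $\Delta_i^2\le128D\,\pi(i)$. Sample $i$ from $\pi$ and put $Z=\xi_i\Delta_i/\pi(i)$, with $Z=0$ if nothing is returned. Then $\mathbb E[Z\mid\omega]=\langle g,\Delta\rangle$.

Write $Z=Z'+Z''$ according to whether or not $i$ lies in $E=E_B\cup E_{2B}$. By (1) and (4),
$$\mathbb EZ'^2\lesssim\frac{|E|}k\lesssim\frac Bk,\qquad\mathbb E|Z''|\lesssim\frac{\|\Delta_{E^c}\|_1}{\sqrt k}\lesssim\eta .$$
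Hence the average of $\lceil B/(k\varepsilon^2)\rceil$ copies of $Z$ estimates $\langle g,\Delta\rangle$ with expected error $\lesssim\varepsilon+\eta$. Its expected cost is $\lesssim\varepsilon^{-2}+k/B$.

*Summing the levels.* Let $B_0\ge1$ be the least power of two that is at least $k\varepsilon^2$. Let $G$ be the sum of these averages over $B_0\le B\le k$. It has expected cost $\lesssim\varepsilon^{-2}$, and it estimates $\langle g,x^{B_0}\rangle$ with expected error $\lesssim\varepsilon+\eta$.

Finally, $\mathbb Eg_j^2\lesssim1/k$ for every $j$, and $\|x^{B_0}\|_2\lesssim1$ by (3). With (4), this gives
$$\mathbb E|\langle g,x-x^{B_0}\rangle|\lesssim\sqrt{|E_{B_0}|/k}+\eta\lesssim\varepsilon+\eta.$$
The last step holds because either $B_0=1$ and $E_{B_0}$ is empty, or $B_0<2k\varepsilon^2$. □

### 4.3. Arbitrary Classifiers

For each level $B\le k$, let $Q$ be the power of two with $k/B<Q^2\le4k/B$. The *second block* has one row for every cell $c$ of every bucket of these levels, namely $Q^{-1/2}$ times the indicator of $c$. It has $\lesssim k$ rows, and its columns have norm $\lesssim1$. Write
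$$Y_c=\sqrt Q\,y_c=\sum_{j\in c}x_j+\sqrt Q\,e_c .$$

A cell through $i$ reveals $x_i$ plus interference. We will assign each large coordinate of $w$ to a bucket in which many of its cells have small values. If each bucket receives few coordinates, the total interference is an inner product with a flat vector, and Lemma 4.2 removes it. The difficulty is that the assignment depends on $y$ and must be computed locally.

Assume $\|w\|_2=1$ and $\|e\|_2\le1$. Fix a power of two $\kappa$ with $2\le\kappa\le k$, and let
$$J=\{i:\ 1/\kappa<w_i^2\le2/\kappa\},\qquad|J|\le\kappa .$$

**Suitable buckets.** A cell of level $B$ is *light* if $|Y_c|\le200L^2/\sqrt B$. For $i\in b$, let $f(i,b)$ be the fraction of the cells of $b$ through $i$ that are light. A bucket is *quiet* if
$$\|x_b\|_1\le32D\sqrt k/B,\qquad\|x_b\|_2^2+\|e_b\|_2^2\le64D/B,$$
where $e_b$ now refers to the second block. At most $B/16$ buckets are not quiet. In a quiet bucket, the average of $|Y_c|$ over the cells through $i$ is at most
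$$|x_i|+L\|x_b\|_1/Q+\|e_b\|_2\le48L^2/\sqrt B,$$
so $f(i,b)\ge3/4$.

For every $i\in J$ and every bucket $b\ni i$, sample $O(L)$ cells of $b$ through $i$. Say that $b$ *suits* $i$ if at least half of them are light. By Hoeffding's inequality, with probability at least $1-1/(100L)$ the following holds for all such pairs:
$$b\text{ is quiet}\ \Longrightarrow\ b\text{ suits }i\ \Longrightarrow\ f(i,b)\ge1/4.\tag{5}$$
We fix an outcome of these samples that satisfies (5).

**Placement.** The elements of $J$ are placed in stages $r=1,2,4,\dots,\kappa$, and stage $r$ uses level $B=\kappa/r$. Let $r(i)$ be the stage at which $i$ is placed, or $\infty$ if there is none. The quantity $\rho_r(i)=\min(r(i),r)$ is determined by the stages before $r$. Put
$$\theta=200L^4,\qquad\beta=1/(8D\theta).$$

At stage $r$, a bucket is *open* if $|J\cap b|\le32Dr$. List $J\cap b$ in $32Dr$ slots, and give empty slots the value $\rho_r=0$. Each open bucket draws independent uniform slots $i_1,\dots,i_{\lfloor\beta r\rfloor}$. It is *calm* if
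$$\rho_r(i_1)+\dots+\rho_r(i_t)\le\theta t\qquad\text{for all }t\le\lfloor\beta r\rfloor.\tag{6}$$
An unplaced $i$ goes to the first of its buckets that is open, is calm and suits it, if there is one.

Let $\omega$ collect the slots drawn for all these tests. The reader generates each slot and each suitability sample when it is first needed, and then remembers it. Thus every computation refers to the same placement.

**Lemma 4.3.** *The placement has the following properties.*

*(a) With probability at least $1-1/(100L)$, all of $J$ is placed and $\sum_{i\in J}r(i)\le2L^2\kappa$.*

*(b) Running stage $r$ for one coordinate always costs $\lesssim r$.*

*(c) Let $b$ be open at stage $r$, and choose one of its slots uniformly, independently of $\omega$. The probability that the slot holds a coordinate placed in $b$ at stage $r$ is $\lesssim1/r$. Whether it does can be decided at expected cost $\lesssim1$. Both bounds are over the slot and $\omega$.*

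*Proof.* (a) Call a stage successful if at most $B/32$ of its open buckets fail to be calm. At such a stage, at most $B/8$ buckets fail to be quiet, open and calm. By (1) and (5), fewer than $L\kappa/r$ coordinates remain unplaced after a successful stage $r$, and none remain if $r=\kappa$.

If all stages before $r$ are successful, then
$$\sum_{i\in J}\rho_r(i)=|J|+\sum_{r'<r}r'\,\#\{i:r(i)>r'\}\le2L^2\kappa,\tag{7}$$
where $r'$ runs over powers of two. Let $\mu_b$ be the mean of $\rho_r$ over the slots of an open bucket $b$. By (7), $\sum_b\mu_b\le L^2B/16$.

Doob's maximal inequality, applied to the reverse martingale of sample averages, shows that $b$ violates (6) with probability at most $\mu_b/\theta$. By Markov's inequality, stage $r$ then fails with probability at most $2L^2/\theta=1/(100L^2)$. There are at most $L$ stages, and (7) with $r=\kappa$ finishes the proof.

(b) Let $c_1\lesssim1$ bound the cost of one coordinate's suitability tests and bookkeeping in one stage, and also the cost of handling one slot. We show by induction that stage $r$ costs at most $cr$, where $c=2c_1$.

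To check the first $T$ inequalities of (6), process $i_1,i_2,\dots$ in order, running the earlier stages on each, one stage at a time. Just before stage $r'$ is run on $i_t$, we know that $\rho_r(i_t)\ge r'$. Stop as soon as the known lower bounds violate (6).

With this rule, the last stages run on the various samples add up to at most $\theta T$. Since the stages double, the check costs at most
$$(2c\theta+c_1)T.\tag{8}$$
Stage $r$ therefore costs at most $c_1+D(2c\theta+c_1)\beta r\le cr$.

(c) Let $i$ be the chosen slot. For a power of two $u\le r$, let $\mathcal E_u$ be the event that $\rho_r(i)\ge u$ and that the first $\lfloor\beta u\rfloor$ inequalities of (6) hold. On this event each of the first $\lfloor\beta u\rfloor$ samples has $\rho_r\le\theta\beta u<u$. So $\rho_r(i)$ is the unique maximum of $\lfloor\beta u\rfloor+1$ variables, which are exchangeable given the earlier stages. Hence
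$$\Pr(\mathcal E_u)\le1/(\beta u).$$
Placement in $b$ at stage $r$ implies every $\mathcal E_u$. Taking $u=r$ proves the first claim.

For the second, check $\mathcal E_1,\mathcal E_2,\mathcal E_4,\dots$ until one fails, and run stage $r$ on $i$ only if all hold. By (b) and (8), the step that follows a successful check of $\mathcal E_u$ costs $\lesssim u$. The expected total is $\lesssim1+\sum_uu/(\beta u)\lesssim1$. □

**Theorem 4.1.** *There is $\Lambda=L^{O(1)}$ such that for every $1\le k\le n$ there is a matrix $A$, with at most $\Lambda k$ rows and with columns of norm at most $1$, that has the following property. For every unit $w\in\mathbb R^n$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is a reader of cost at most $\Lambda\varepsilon^{-2}\log(1/\delta)$. For every $x\in\mathcal X_k$ and every $e$, its output $F$ on $y=Ax+e$ satisfies*
$$|F-\langle w,x\rangle|\le\varepsilon+\frac{\operatorname{tail}_k(x)}{4\sqrt k}+\Lambda\|e\|_2\tag{9}$$
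*with probability at least $1-\delta$. The reader uses tables built once from $w$ in time $O(n)+\Lambda k$.*

*With $\Lambda=2^{O((\log\log n)^2)}$, the matrix is computable deterministically in time polynomial in $n$. A non-explicit matrix achieves $\Lambda=(\log n)^{O(1)}$.*

*Proof.* First let $k$ be a power of two, stack the two blocks, and assume $\|e\|_2\le1$. The coordinates with $w_i^2\le1/k$ are handled directly by Lemma 4.2. The others fall into $\log k$ classes $J$ as above, and the tables store the lists $J\cap b$. We estimate $\langle w_J,x\rangle$ for one class.

For a placed $i$, let $c(i)$ be a uniformly random light cell through $i$ in its bucket. Given $\omega$, define
$$V=\sum_iw_i\,\mathbb EY_{c(i)},\qquad g_j=\sum_{i\ne j}w_i\Pr(j\in c(i)),\qquad z_c=\sqrt Q\sum_iw_i\Pr(c(i)=c).$$
The sums run over placed coordinates, and $Q$ is the field size for the level of $c$. On the event of Lemma 4.3(a),
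$$\langle w_J,x\rangle=V-\langle g,x\rangle-\langle z,e\rangle.\tag{10}$$
We treat the three terms in turn.

*The measured term.* List $J$ in $\kappa$ slots and choose one uniformly. If it holds $i$, find the bucket of $i$, draw $c(i)$ by rejection sampling, and output $\kappa w_iY_{c(i)}$. Otherwise output $0$. On the event in (a), this has mean $V$. Since $c(i)$ is light at level $\kappa/r(i)$, the second moment is
$$\lesssim\kappa\sum_{i\in J}w_i^2\,\frac{r(i)}\kappa\lesssim1.$$
By (a), (b) and (5), the expected cost is $\lesssim1$. An average of $\lceil\varepsilon^{-2}\rceil$ copies has expected error $\lesssim\varepsilon$.

*The interference.* We supply the subroutine required by Lemma 4.2. Given $j$, go through all stages $r$ and all open buckets $b\ni j$ of each stage. There are at most $DL$ such pairs. For each pair choose a uniform slot. If it holds a coordinate $i\ne j$ placed in $b$ at stage $r$, record
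$$32Dr\cdot w_i\cdot\frac{n_{ij}}Q\cdot N.\tag{11}$$
Here $n_{ij}\le L$ is the number of light cells of $b$ that contain both $i$ and $j$. The variable $N$ counts the independent random cells through $i$ drawn up to and including the first light one. Let $\xi_j$ be the sum of the recorded values.

We have $\mathbb EN=1/f(i,b)$ and $\Pr(j\in c(i))=n_{ij}/(Qf(i,b))$. Hence $\mathbb E[\xi_j\mid\omega]=g_j$.

Moreover $w_i^2\le2/\kappa$ and $Q^2>kr/\kappa$, so the square of (11) is $\lesssim N^2r/k$. Also $\mathbb EN^2\le32$ by (5). By Lemma 4.3(c), a value is recorded with probability $\lesssim1/r$, and the expected cost is $\lesssim1$. Thus $\mathbb E\xi_j^2\lesssim1/k$. Lemma 4.2 now estimates $\langle g,x\rangle$ with expected error $\lesssim\varepsilon+\eta$.

*The noise.* Suppose $n_b$ coordinates are placed in $b$. We have $\Pr(c(i)=c)\le4/Q$, and the cells with a given $a$ partition $b$. So the cells of $b$ contribute at most $32n_b^2/\kappa$ to $\|z\|_2^2$. At stage $r$ we have $n_b\le32Dr$. On the event in (a), it follows that
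$$\|z\|_2^2\le\frac{1024D}\kappa\sum_{i\in J}r(i)\lesssim1,$$
and so $|\langle z,e\rangle|\lesssim\|e\|_2$.

*Combining the estimates.* Events (5) and (a) hold for all classes with probability at least $0.98$. Apply Markov's inequality to the errors and costs of the at most $L$ pieces, and stop the reader if it exceeds its budget. By (10), we obtain error $\lesssim\varepsilon+\eta$ with probability at least $2/3$, at worst-case cost $\lesssim\varepsilon^{-2}$. Clipping the output to $[-1,1]$ makes this bound valid for $\|e\|_2>1$ as well. The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$.

Write the error bound as $L^C(\varepsilon+\eta)$. To obtain (9) for any $k$, run the construction with accuracy $\varepsilon/L^C$ and with the least power of two $k'\ge16L^{2C}k$. Then divide the matrix by a factor $\lesssim1$ to normalize its columns.

If $k'>n$, take $A=I$ instead. Sampling $i$ with probability $w_i^2$ gives the estimate $y_i/w_i$, which has mean $\langle w,y\rangle$ and second moment at most $\|y\|_2^2$. Averaging, clipping and taking medians again gives (9). □

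**Remark 4.1.** For noiseless $k$-sparse data with margin $\gamma$, the choice $\varepsilon=\gamma/2$ returns the correct label with probability $1-\delta$ at cost $4\Lambda\gamma^{-2}\log(1/\delta)$. By Proposition 3.2, this is optimal up to a power of $\Lambda$ when $\delta=1/3$ and $k^{-1/2}\le\gamma\le1/4$. A matrix that serves every $\varepsilon$ has no nonzero $k$-sparse vector in its kernel, so it has at least $k$ rows. By Proposition 3.1, linear classifiers in the measurement domain need order $\min(n,k/\gamma^2)$ rows for small $\gamma$ to achieve hinge loss below $1$ on all such data.

#### 4.3.1. Compressed Learning with a Reader

**Theorem 4.2.** *Let $A$ be the matrix of Theorem 4.1, and let $\mathcal D$ be any distribution of labeled $k$-sparse vectors in the unit ball. Suppose that every example is measured with noise of norm at most $\sigma$. Let $W>0$ and $\varepsilon\in(0,1/2]$. From $M$ independent measured training examples, one can compute by convex programming a reader whose expected hinge loss is at most*
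$$\min_{\|w\|_2\le W}H_{\mathcal D}(w)+W\left(\frac2{\sqrt M}+3\varepsilon+9\Lambda\sigma\right).$$
*Its cost per test example is at most $\Lambda\varepsilon^{-2}\log(1/\varepsilon)$. Training reads the training measurements in full.*

*Proof.* Let $0\ne v\in\mathcal X_k$. The inputs $(x,e)=(v,-Av)$ and $(0,0)$ both give $y=0$. Apply (9) to both with $w=v/\|v\|_2$ and $\delta=1/3$, and let the accuracy tend to zero. This yields
$$\|v\|_2\le\frac{\|v\|_1}{4\sqrt k}+\Lambda\|Av\|_2,$$
which extends to all $v$ by homogeneity.

Reconstruct each training example by minimizing $\|\hat x\|_1$ subject to $\|A\hat x-y\|_2\le\sigma$. Since $\|\hat x\|_1\le\|x\|_1$, the error $v=\hat x-x$ satisfies $\|v\|_1\le2\sqrt k\|v\|_2$. Also $\|Av\|_2\le2\sigma$. Hence $\|v\|_2\le4\Lambda\sigma$.

Let $\hat w$ minimize the empirical hinge loss of the reconstructed examples over $\|w\|_2\le W$. Reconstruction changes each empirical loss by at most $4W\Lambda\sigma$. For the true examples, the expected supremum of true loss minus empirical loss over this ball is at most $2W/\sqrt M$, by the standard Rademacher bound [24]. Therefore
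$$\mathbb EH_{\mathcal D}(\hat w)\le\min_{\|w\|_2\le W}H_{\mathcal D}(w)+2W/\sqrt M+8W\Lambda\sigma.$$
On a test example, use the reader for $\hat w/\|\hat w\|_2$ with $\delta=\varepsilon$, and rescale its output (return $0$ if $\hat w=0$). The expected error is at most $W(3\varepsilon+\Lambda\sigma)$, and the hinge function is $1$-Lipschitz. □

## 5. LEARNING WITHOUT ANY RECONSTRUCTION

An SVM can be trained from inner products between examples, so we now let both vectors be compressed. In this section the matrix is non-explicit, the data are exactly sparse and noiseless, and we count only the entries read. We take $L=O(\log n)$.

**Theorem 5.1.** *For every $k\le n$ there is a matrix $A$ with $k(\log n)^{O(1)}$ rows that has the following property. For every $\varepsilon\in(0,1/2]$, some reader of $(\varepsilon^{-1}\log n)^{O(1)}$ entries of $Ax$ and $Ax'$ estimates $\langle x,x'\rangle$ to within $\varepsilon$ with probability at least $2/3$, for each pair of $k$-sparse $x,x'$ in the unit ball.*

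*Proof.* By polarization with $(x\pm x')/2$, and after enlarging $k$ by at most a factor of four, it suffices to estimate $\|x\|_2^2$ for $k$ a power of two.

*Estimating all coordinates at once.* Let $s\le n$ be a power of two. There is a normalized sign matrix $\Phi$ with $O(s\log n)$ rows whose distinct columns $\Phi_i$ have inner products at most $s^{-1/2}$ in modulus, and which satisfies $\|\Phi v\|_2\le2\|v\|_2$ for all $s$-sparse $v$. A random choice works, by Hoeffding's inequality and [25]. Stack $\Phi$ on the first block for sparsity $s$.

For an $s$-sparse $v$ in the unit ball,
$$v_i=\langle\Phi_i,\Phi v\rangle-\langle g^i,v\rangle,\qquad g^i=\Phi^\top\Phi_i-\mathbf 1_i,\qquad\|g^i\|_\infty\le s^{-1/2}.$$
A uniformly sampled row gives an unbiased estimate of the first term, with second moment at most $4$. Lemma 4.2 estimates the second term, with $\eta=0$. Neither set of reads depends on $i$.

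Rescale and take medians. If $\|v\|_2\le R$, we obtain all coordinates to within $\alpha$ from $\lesssim1+R^2/\alpha^2$ reads. The failure probability is at most $n^{-C}$, for a large constant $C$ of our choice.

The matrix $A$ applies this sketch to every bucket of every level $B\le k$, with $s=\min(n,32Dk/B)$ rounded up to a power of two. If $\varepsilon<1/k$, we can afford to read everything and apply Lemma 4.1. So assume $\varepsilon\ge1/k$.

*Counting large coordinates.* Let $N(t)=\#\{i:|x_i|>t\}$ and fix $t\in[\sqrt{\varepsilon/k},1]$. Let $B$ be the largest power of two not exceeding $\max(1,\varepsilon/(Lt^2))$. With good buckets defined as in Lemma 4.2, at most $\varepsilon/t^2$ coordinates are exceptional.

Fix independent coins for each bucket, and estimate its coordinates with $R^2=32D/B$ and $\alpha=\varepsilon t$. Since $1/B\le2Lt^2/\varepsilon$, this takes $\lesssim\varepsilon^{-3}$ reads for each bucket that we inspect. A bucket *reports* those of its coordinates whose estimates exceed $t$ in modulus, up to a limit of $K=\lceil128D/(Bt^2)\rceil$. The limit removes nothing from a good bucket with correct estimates.

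Let $I$ be the set of $i$ reported by $\Gamma_B(i,d)$ for more than half of the values of $d$. If the estimates in all good buckets are correct, then
$$N((1+\varepsilon)t)-\varepsilon/t^2\le|I|\le N((1-\varepsilon)t)+\varepsilon/t^2.\tag{12}$$

Choose a uniform bucket and one of the $K$ slots of its report. If the slot holds some $i\in I$, output $BK$ divided by the number of buckets that report $i$. Otherwise output $0$. This inspects at most $D$ buckets, has mean $|I|$, and is bounded by $BK\lesssim t^{-2}$. Hence $\lesssim\varepsilon^{-2}$ samples determine $|I|$ to within $\varepsilon/t^2$, except with probability $n^{-C}$.

*Summing over thresholds.* Use the $O(\varepsilon^{-1}\log n)$ thresholds $t_j=(1+\varepsilon)^{-j}$, $j\ge0$, that are at least $\sqrt{\varepsilon/k}$. By a union bound, all the estimates succeed together with probability at least $0.9$. Telescoping separately for each nonzero coordinate gives
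$$\sum_j(t_j^2-t_{j+1}^2)\,N((1\pm\varepsilon)t_j)=\|x\|_2^2+O(\varepsilon).$$
The additive errors from (12) and from sampling contribute $O(\varepsilon^2)$ per threshold. The total error is $O(\varepsilon\log n)$, and rescaling $\varepsilon$ completes the proof. □

**Corollary 5.1.** *Use the matrix of Theorem 5.1 without noise. Let $\mathcal D$ be any distribution of labeled $k$-sparse vectors in the unit ball, and let $W>0$. One can train on $M$ independent examples and score a test example with expected hinge loss at most*
$$\min_{\|w\|_2\le W}H_{\mathcal D}(w)+3W/\sqrt M,$$
*while reading $(M\log n)^{O(1)}$ measurements in total.*

*Proof.* By clipping and taking medians, estimate all pairwise inner products with expected error at most $1/M$. Run online gradient descent [26] with $w_1=0$, step $h=W/\sqrt M$, and
$$w_{t+1}=w_t+h\,s_tl_tx_t.$$
Each $w_t$ is stored as a formal combination of examples. The estimated inner products give an estimate $F_t$ of $\langle w_t,x_t\rangle$ with expected error at most $h$. We set $s_t=1$ if $l_tF_t<1$, and $s_t=0$ otherwise.

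For every $w$ with $\|w\|_2\le W$,
$$(1-l_t\langle w_t,x_t\rangle)_+-(1-l_t\langle w,x_t\rangle)_+\le s_tl_t\langle w-w_t,x_t\rangle+|F_t-\langle w_t,x_t\rangle|.$$
Telescoping $\|w_t-w\|_2^2$ bounds the sum of the first terms on the right by $W^2/(2h)+hM/2=W\sqrt M$. Since $w_t$ is independent of $(x_t,l_t)$, the average of $w_1,\dots,w_M$ has expected excess loss at most $2W/\sqrt M$. Estimating its score on the test example adds at most $h$. □

## 6. CONCLUSION

We have shown that a fixed, explicit matrix with nearly linearly many rows can serve as the sieve envisioned in [1]. For sparse signals in the unit ball, and up to the overhead $\Lambda$, the sparsity determines how many measurements are stored and the margin determines how many are read.

The matrices are not Delsarte–Goethals frames, and the readers are randomized and nonlinear. We have not optimized the powers of $L$, which are too large for practical use. Explicit maps with polylogarithmic $L$ in Lemma 2.1 would make the overhead of the explicit construction polylogarithmic. We do not know whether Theorem 5.1 holds for an explicit matrix.

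## References

[1] R. Calderbank and S. Jafarpour. Finding needles in compressed haystacks. *ICASSP*, 2012.

[2] R. Calderbank, S. Jafarpour, and R. Schapire. Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

[3] S. Arora, M. Khodak, N. Saunshi, and K. Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *ICLR*, 2018.

[4] C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

[5] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[6] E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[7] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

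[8] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin. Algorithmic linear dimension reduction in the $\ell_1$ norm for sparse vectors. arXiv:cs/0608079, 2006.

[9] P. Indyk. Explicit constructions for compressed sensing of sparse signals. *SODA*, 2008.

[10] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

[11] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. arXiv:1402.1726, 2014.

[12] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *STOC*, 1996.

[13] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[14] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.*, 31, 2002.

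[15] A. Makhdoumi, S.-L. Huang, M. Médard, and Y. Polyanskiy. On locally decodable source coding. arXiv:1308.5239, 2013.

[16] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56, 2009.

[17] V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. arXiv:0709.0887, 2007.

[18] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10, 1964.

[19] R. A. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 2007.

[20] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[21] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[22] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59, 2012.

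[23] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

[24] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*, Chapter 26. Cambridge University Press, 2014.

[25] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28, 2008.

[26] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
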